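# The Monte Carlo complexity of linear complementarity problems with diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many random-walk queries are needed to compute one entry of the solution of a linear complementarity problem of unrestricted order. The system matrix is $I-B$ with $\|B\|_\infty\le\varrho<1$, and the data vector satisfies $\|q\|_\infty\le1$. For an absolute error $\varepsilon\le\varrho/4$, the worst-case number of queries is $(\varrho/\varepsilon)^{2+\Theta(\varrho^2)}$, up to a factor polynomial in $1/(1-\varrho)$, with absolute constants. Thus the cost $O(\varepsilon^{-2})$ of linear systems is unattainable for every $\varrho>0$, even for $M$-matrices, while the exponent stays bounded as $\varrho\to1$. For options with a fixed number $m+1$ of exercise dates and payoffs in $[0,1]$, the worst-case number of simulator calls is $\Theta(\varepsilon^{-2}\log^{m-1}(1/\varepsilon))$.

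**Keywords:** linear complementarity problem; $H_+$-matrix; multilevel Monte Carlo; lower bound; American option pricing

**Mathematics Subject Classification:** 65C05, 65Y20, 90C33, 60G40

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad w=Az+q\ge0,\qquad z^\top w=0. \tag{1.1}$$

Discretized obstacle problems and American option pricing lead to (1.1), typically with an $H_+$-matrix [1, 4]. For this class, Bai [2] introduced the modulus-based matrix splitting methods, and Wu and Li [3] gave a version without a change of variables. Yu, Zhang, Chen and Han [4] added relaxation and a second sweep, derived convergence conditions in terms of the spectral radius of the absolute Jacobi matrix, and tested their method on an option with one underlying asset.

All these methods compute the whole vector $z$. For an option on many assets, however, $n$ is exponentially large, and only one entry of $z$ is wanted. We ask what that entry costs.

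Throughout the paper,

$$A=I-B,\qquad \|B\|_\infty\le\varrho<1,\qquad \|q\|_\infty\le1. \tag{1.2}$$

Positive diagonal scalings bring every $H_+$-matrix problem to this form, with any $\varrho<1$ above the spectral radius just mentioned. We take the scaling as given. For the examples tested in [4], it suffices to divide each row by its diagonal entry and to normalize $q$. Under (1.2), problem (1.1) is equivalent to the modulus equation

$$z=\tfrac12\big(Bz-q+|Bz-q|\big)=(Bz-q)_+ .$$

The right-hand side is a contraction. Hence there is a unique solution $z^*$, and $\|z^*\|_\infty\le1/(1-\varrho)$.

A *query* to an index $x$ returns $q_x$ and $r_x=\sum_y|b_{xy}|$. If $r_x>0$, it also returns a fresh random index $y$, drawn with probability $|b_{xy}|/r_x$, and the sign of $b_{xy}$. Let $\mathrm{Comp}(\varrho,\varepsilon)$ be the least number of queries with which an adaptive randomized algorithm can compute a prescribed entry of $z^*$ within $\varepsilon$, with probability at least $2/3$, for every problem (1.2) of every order.

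For the linear system $Az+q=0$, the corresponding task has a classical solution.

**Algorithm 1.1.** ([5]) (**The Ulam–von Neumann method**) *Start at the prescribed index with weight $1$ and total $0$. Query the current index $x$ and subtract $q_x$ times the weight from the total. With probability $1-r_x$, return the total. Otherwise move to $y$, multiply the weight by the sign of $b_{xy}$, and repeat.*

Averaging independent runs gives error $\varepsilon$ with $O((1-\varrho)^{-3}\varepsilon^{-2})$ queries; see [6–8] for recent developments.

The nonlinear problem has mostly been studied in the language of optimal stopping. The random tree method [9] has a cost exponential in the number $m$ of time steps. For fixed $m$, multilevel Monte Carlo [10] attains $O(\varepsilon^{-2})$ under assumptions that make near ties between stopping and continuing unlikely [11, 12]. Without such assumptions it attains $O(\varepsilon^{-2-\delta})$ for every $\delta>0$ [13]; see also [14]. Goldberg and Chen [15] obtained the bound $\exp(O(\varepsilon^{-2}))\,m^{O(1/\varepsilon)}$. For discounted problems, Beck, Jentzen, Kleinberg and Kruse [16] obtained a cost polynomial in $1/\varepsilon$, with an exponent that may become arbitrarily large as the discount factor tends to $1$. These results leave open whether complementarity really costs more than a linear system.

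The goal of this paper is to show that it does, and to measure the difference. We prove that there are absolute constants $c,C>0$ such that, for $0<\varrho<1$ and $0<\varepsilon\le\varrho/4$,

$$c\Big(\frac\varrho\varepsilon\Big)^{2+c\varrho^2}\ \le\ \mathrm{Comp}(\varrho,\varepsilon)\ \le\ \frac{C}{(1-\varrho)^C}\Big(\frac\varrho\varepsilon\Big)^{2+C\varrho^2}. \tag{1.3}$$

The lower bound holds even if $A$ is a known triangular $M$-matrix. Next, let $\mathrm{Comp}_m(\varepsilon)$ be the number of simulator calls needed to price an option with exercise dates $0,\dots,m$ and payoffs in $[0,1]$. With $L=\log_2(1/\varepsilon)$, we prove that

$$c^m\Big(\frac Lm\Big)^{m-1}\varepsilon^{-2}\ \le\ \mathrm{Comp}_m(\varepsilon)\ \le\ C^m\Big(\frac Lm\Big)^{m-1}\varepsilon^{-2}\qquad(1\le m\le L/8). \tag{1.4}$$

Both results have the same cause. The argument of the modulus can lie at any of $J$ dyadic distances from zero, and one layer of the problem can then multiply the sampling cost by a factor of order $\varrho^2J$. This uses up about $J$ bits of accuracy. The excess cost therefore doubles once every $\Theta(\varrho^{-2})$ bits.

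Several tools come from earlier work. Mixtures with matching moments were used for nonsmooth functionals in [17], and information per expected query is the measure used in the composition theory of [18]. Lemma 2 is a variant of randomized debiasing [19, 20]. Adaptive inner sampling appears in [21], multilevel fixed-point iteration in [16], and thinning in [22].

The rest of the paper is arranged as follows. Section 2 collects notation and two lemmas. Section 3 presents two methods, which give the upper bound in (1.3). Section 4 proves the lower bound and (1.4). Section 5 concludes.

## 2. Preliminaries

Inequalities, products, quotients and scalar functions of vectors are componentwise, and a scalar is identified with a constant vector. We write $\|\cdot\|$ for the maximum norm and $|B|=(|b_{xy}|)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

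An *estimator* of a vector $f$ is a randomized procedure that, given $x$, returns a number with mean $f_x$. A *coin* is an estimator with values in $\{0,1\}$. A *sampler* for a nonnegative matrix $Q$ with row sums at most $1$ returns, given $x$, the index $y$ with probability $Q_{xy}$, and otherwise reports that the walk has died. Different calls use independent randomness. The *cost* of a procedure is its expected number of queries.

Suppose that a procedure has root mean square error at most $\varepsilon/3$ and cost at most $K$. If it is aborted when it would exceed $5K$ queries, it fails with probability at most $1/9+1/5<1/3$. Upper bounds may therefore be proved in this form.

**Lemma 1.** *Let $P\ge0$, $\|P\|<1$ and $A=I-P$.*

*(i) If $a\ge0$ is a number and $Af\le0$ at every index where $f>a$, then $f\le a$.*

*(ii) $A|f|\le\operatorname{sgn}(f)\,Af$.*

*(iii) For a positive diagonal matrix $\Omega$, the matrix $Q=(A+\Omega)^{-1}\Omega$ is nonnegative with row sums at most $1$. Let $\kappa$ be diagonal with entries in $[\kappa_0,1]$, where $\kappa_0>0$. Move repeatedly according to $Q$, and after each move stop with probability $\kappa_{yy}$ at the new index $y$. This is a sampler for $(A+\kappa\Omega)^{-1}\kappa\Omega$, and it makes at most $1/\kappa_0$ moves on average.*

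*Proof.* If $\max f>a$, then at a maximizing index $\max f\le Pf\le\|P\|\max f$, which is impossible. This proves (i). Part (ii) follows from $P|f|\ge|Pf|$.

For (iii), we have $(A+\Omega)^{-1}\ge0$ and $(A+\Omega)\mathbf 1\ge\Omega\mathbf 1$. The matrix $X$ of stopping probabilities satisfies $X=Q(\kappa+(I-\kappa)X)$. Multiplying by $A+\Omega$ gives $(A+\kappa\Omega)X=\kappa\Omega$. Each move is the last with probability at least $\kappa_0$. □

**Lemma 2.** *Let $\varphi\in C^2(\mathbb R)$ satisfy $|\varphi'|,|\varphi''|\le K$. From independent copies of a random variable with mean $\mu$ and variance at most $1$, one can form a random variable with mean $\varphi(\mu)$ and variance at most $CK^2$. The number of copies used is independent of their values and has mean at most $C$.*

*Proof.* For $k\ge0$, let $M_k$ be the median of five independent averages of $4^k$ copies. Chebyshev's inequality gives $\Pr(|M_k-\mu|>t2^{-k})\le10t^{-6}$, so $\mathbb E(M_k-\mu)^4\le C16^{-k}$. Put
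$$\Gamma_k(u)=\varphi(M_k)+\varphi'(M_k)(u-M_k).$$
Then $|\Gamma_k(\mu)-\varphi(\mu)|\le K(M_k-\mu)^2/2$.

Let $Y_k$ be an average of $4^k$ further copies. For $k\ge1$, the variable
$$Z_k=\Gamma_k(Y_k)-\Gamma_{k-1}(Y_k)=\Gamma_k(\mu)-\Gamma_{k-1}(\mu)+\big(\varphi'(M_k)-\varphi'(M_{k-1})\big)(Y_k-\mu)$$
satisfies $\mathbb EZ_k^2\le CK^216^{-k}$.

Draw $k\ge1$ with probability $7\cdot8^{-k}$ and return $\Gamma_0(Y_0)+8^kZ_k/7$. The mean telescopes to $\varphi(\mu)$. The first term has variance at most $CK^2$, and the second has second moment at most $CK^2\sum_k8^k16^{-k}$. The mean number of copies is at most $C\sum_k8^{-k}4^k$. □

## 3. The methods and convergence

### 3.1. Small values of $\varrho$

In this subsection $a_j=2^{-j}$ and $\varrho\le1/32$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$f(u)=u\chi(u),\qquad \psi(u)=u\big(\chi(u)-\chi(u/2)\big).$$
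Then $|f(u)-u_+|\le2$, and $\psi$ vanishes outside $[1,4]$. Consider the smoothed modulus iteration

$$z^0=0,\qquad v^j=Bz^j-q,\qquad z^j=a_jf(v^{j-1}/a_j).$$

With $v^{-1}=-q$, the last formula also holds for $j=0$. Since $\|z^j-z^*\|\le2a_j+\varrho\|z^{j-1}-z^*\|$, induction gives

$$\|z^j-z^*\|\le4a_j,\qquad \|v^j-v^*\|\le4\varrho a_j,\qquad\text{where } v^*=Bz^*-q. \tag{3.1}$$

For $j\ge1$, let $I_j$ be the indicator vector of the indices at which $v^{j-1}/a_j\in[1/2,9/2]$. At such an index $v^*/a_j\in[1/4,5]$ by (3.1). Therefore

$$\sum_{j\ge1}I_j\le5. \tag{3.2}$$

The increments $d^j=z^j-z^{j-1}$, with $d^0=0$, satisfy

$$d^j=a_j\psi(v^{j-1}/a_j)+\gamma^j\,Bd^{j-1},\qquad \gamma^j=\int_0^1f'\Big(\frac{tv^{j-1}+(1-t)v^{j-2}}{a_{j-1}}\Big)dt. \tag{3.3}$$

At each index, the first term of (3.3) is nonzero for at most five values of $j$. A sequential test makes the variance of its estimator nearly as sparse. Fix a smooth compactly supported function $\omega$ with $\omega(p)=1/p$ on $[1/2,1]$. Let $\lambda=1+\varrho^2$, and let $C_1$ be an absolute constant chosen below.

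**Algorithm 3.1.** (**The multilevel modulus method**) *Put $D_0=E_0=E_{-1}=0$. For $j\ge1$, define estimators $D_j$ of $d^j$ and $E_j$ of $Bz^j$ as follows.*

*To compute $D_j(x)$, query $x$ once. Calls of $E_{j-1}(x)$ and $E_{j-2}(x)$ then give samples with means $v_x^{j-1}$ and $v_x^{j-2}$. Let $u=v_x^{j-1}/a_j$. A sample of $u$ is formed by averaging four calls of $E_{j-1}(x)$, subtracting $q_x$ and dividing by $a_j$.*

1. *Define the following test. For $k=1,\dots,\lceil\log_2(1/\varrho)\rceil$, average $2^{k+5}$ samples of $u$, and stop with outcome $0$ if the average is outside $[3/4,17/4]$. If this never happens, the outcome is $1$. Let $p$ be the mean outcome.*
2. *Let $X_1$ be the product of three independent factors: one test outcome, and the estimates of $\omega(p)$ and $\psi(u)$ given by Lemma 2.*
3. *Draw $t$ uniformly from $[0,1]$, and let $X_2$ be the estimate of the integrand in (3.3) given by Lemma 2, again using averages of four samples.*
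4. *Let $X_3=\operatorname{sgn}(b_{xy})D_{j-1}(y)$ with probability $r_x$, and $X_3=0$ otherwise. Return $a_jX_1+X_2X_3$.*

*To compute $E_j(x)$, do the following for $i=1,\dots,j$. Draw a Poisson number, with mean $n_i=C_1\varrho^2(4\lambda)^{j-i}$, of independent samples $r_x\operatorname{sgn}(b_{xy})D_i(y)$, each from a fresh query to $x$. Divide their sum by $n_i$. Return the total over $i$.*

**Theorem 3.1.** *There are absolute constants $\varrho_0>0$ and $C$ such that, for $0<\varrho\le\varrho_0$ and $0<\varepsilon\le\varrho/4$,*
$$\mathrm{Comp}(\varrho,\varepsilon)\le C(\varrho/\varepsilon)^{2+C\varrho^2}.$$

*Proof.* Write the second moment of $D_j(x)$ as $a_j^2(V_j)_x$ and its cost as $a_j^{-2}(H_j)_x$. Put
$$\mathcal V_j=\sum_{i=1}^j\lambda^{i-j}V_i,\qquad \mathcal H_j=\sum_{i=1}^j\lambda^{j-i}H_i .$$
For a number $\mu>\lambda$ specified below, we prove by induction that $D_j$ and $E_j$ are unbiased and that

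$$\|\mathcal V_j\|\le C_1,\quad \|\mathcal H_j\|\le4\mu^j,\quad \operatorname{Var}E_j\le a_j^2,\quad \operatorname{cost}(E_j)\le5C_1\varrho^2(4\mu)^j. \tag{3.4}$$

This is trivial for $j=0$. Assume it for all smaller indices.

A sample of $u$ has variance at most $1$. Hence the $k$th average in the test deviates from $u$ by more than $1/4$ with probability at most $2^{-k-1}$. If $\psi(u)\ne0$, then $u\in[1,4]$, and so $p\ge1/2$. Thus $p\,\omega(p)\psi(u)=\psi(u)$ in every case, and $D_j$ is unbiased by (3.3).

The test always uses at most $C/\varrho$ samples. If $(I_j)_x=0$, each round is passed with probability at most $1/4$. In that case $p\le\varrho^2$, and the mean number of samples is at most $\sum_k2^{k+5}4^{1-k}\le C$.

By Lemma 2, $\mathbb EX_1^2\le Cp$ and $\mathbb EX_2^2\le C$. Consequently, for an absolute constant $C_0$ that does not depend on $C_1$ or $\mu$,
$$V_j\le C_0\big(I_j+\varrho^2+|B|V_{j-1}\big),$$
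$$H_j\le a_j^2+C_0C_1\varrho^2\mu^j\big(1+I_j/\varrho\big)+|B|H_{j-1}.$$
The same inequalities hold at the smaller indices.

Choose $C_1=14C_0$ and $\mu=\lambda+2C_0C_1\varrho^2$. Choose $\varrho_0\le1/32$ so small that $\mu\le2$, $C_0\varrho\le1/2$ and $5C_0C_1\varrho\le1$ for $\varrho\le\varrho_0$. Summing with weights and using (3.2), we obtain
$$\|\mathcal V_j\|\le C_0(5+\lambda+\varrho C_1)\le C_1,$$
$$\|\mathcal H_j\|\le\lambda^j+C_0C_1\varrho^2\mu^j\Big(\frac{\mu}{\mu-\lambda}+\frac5\varrho\Big)+4\varrho\mu^{j-1}\le4\mu^j.$$

A sample $r_x\operatorname{sgn}(b_{xy})D_i(y)$ has mean $(Bd^i)_x$ and second moment at most $\varrho a_i^2(|B|V_i)_x$. The variance of a Poisson sum is the Poisson mean times the second moment of one term. Hence $E_j$ is unbiased, and
$$\operatorname{Var}E_j(x)\le\sum_{i=1}^j\frac{\varrho a_i^2(|B|V_i)_x}{n_i}=\frac{a_j^2}{C_1\varrho}(|B|\mathcal V_j)_x\le a_j^2.$$
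Its cost is at most
$$C_1\varrho^24^j\Big(\sum_{i=1}^j\lambda^{j-i}a_i^2+\|\mathcal H_j\|\Big)\le5C_1\varrho^2(4\mu)^j.$$
This proves (3.4).

Take the least $j$ with $2a_j\le\varepsilon/3$ and return $(E_j(x)-q_x)_+$. By (3.1), the root mean square error is at most $2a_j$. The cost is at most $1+5C_1\varrho^2(12/\varepsilon)^{2+\log_2\mu}$. Since $\log_2\mu\le C\varrho^2$ and $\varrho^{-C\varrho^2}$ is bounded, the theorem follows. □

### 3.2. An exponent independent of $\varrho$

As $\varrho\to1$, the iteration above needs too many steps. We replace it by an iteration whose diagonal parameter matrices adapt to the solution and can themselves be sampled. Put $T=1/(1-\varrho)$.

We first remove the signs. Use indices $(x,\tau)$ with $\tau=\pm1$. Let $P$ have the entry $|b_{xy}|$ in row $(x,\tau)$ and column $(y,\tau\operatorname{sgn}b_{xy})$. Replace $q_x$ and $z_x^*$ by $\tau q_x$ and $\tau z_x^*$. A query to the doubled problem is simulated by one original query.

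In this subsection, $A=I-P$, $q$ and $z^*$ refer to the doubled problem. We write $F(y)=Ay+q$ and $w^*=F(z^*)$, and fix
$$\delta=2^{-9},\qquad s=\frac{\delta}{24\cdot64},\qquad \beta_j=8\cdot4^j.$$

A *stage of size $\eta$* consists of vectors $l,u$ and $l_j,u_j,h_j,\phi_j$ $(j\ge0)$, with $h_j>0$, that satisfy the following conditions for $a_j=64^{-j}\eta$.

- **(S1)** $z^*-\eta\le l\le z^*\le u\le z^*+\eta$. Moreover, $w^*\le0$ where $z^*>l$, and $w^*\ge0$ where $z^*<u$.
- **(S2)** $|l_j-l|,\,|u_j-u|\le a_j$ and $|F(l_j)|,\,|F(u_j)|\le h_j$.
- **(S3)** $2h_j\le h_{j+1}\le2^{11}h_j$.
- **(S4)** $h_j\le\beta_j|w^*|+A\phi_j$ and $|\phi_j|\le\beta_j\eta$.

There is an initial stage of size $T^2$. Take $(l,u)=(0,T)$ for $\tau=1$ and $(l,u)=(-T,0)$ for $\tau=-1$. Then put $l_j=l$, $u_j=u$, $h_j=3T2^j$ and $\phi_j=A^{-1}h_j$. Condition (S1) follows from (1.1), and the others follow from $\|A\|\le2$ and $\|A^{-1}\|\le T$.

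For a given stage, define
$$\Omega_j=\operatorname{diag}(h_j/a_j),\quad Q_j=(A+\Omega_j)^{-1}\Omega_j,\quad \alpha_j=\frac{h_{j+1}}{2^{11}h_j},\quad \sigma_j=\frac{2h_j}{h_{j+1}}.$$
The entries of $\alpha_j$ and $\sigma_j$ lie in $[2^{-10},1]$. Let
$$\Pi_j(y)=y+(l_j-a_j-y)_+-(y-u_j-a_j)_+$$
be the projection onto the box $[l_j-a_j,u_j+a_j]$, which contains $[l,u]$.

**Algorithm 3.2.** (**Refinement of a stage**) *Put $y_0^-=l_0$, $y_0^+=u_0$ and $p_0=0$. For $i\ge1$ and each sign, find $y_i^\pm$ such that*

$$F(y_i^\pm)=\Omega_i\big[\Pi_i(y_i^\pm)-y_i^\pm-s(y_i^\pm-t_i^\pm)\big] \tag{3.5}$$

*for some vector $t_i^\pm$ with $4a_{i-1}\le\pm(t_i^\pm-y_{i-1}^\pm)\le6a_{i-1}$. With $G_i=\max_\pm|F(y_i^\pm)|/h_i$, choose $\theta_i$ such that $G_i\le4\theta_i\le G_i+\delta$, and set*
$$p_i=1-(1-\theta_i)(1-\alpha_i)(1-\sigma_{i-1}p_{i-1}).$$
*The new vectors are*
$$l'_j=y_{j+1}^-,\quad u'_j=y_{j+1}^+,\quad h'_j=4p_{j+1}h_{j+1},\quad l'=\lim_i y_i^-,\quad u'=\lim_i y_i^+.$$

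These vectors are never stored. Lemma 4 shows how to choose them and how to sample their entries by recursive calls.

**Lemma 3.** *With suitable vectors $\phi'_j$, Algorithm 3.2 produces a stage of size $\eta'=\eta/2$.*

*Proof.* We omit the sign when it plays no role. Write $\pi_i=\Pi_i(y_i)-y_i$ and $e_i=s(y_i-t_i)$, so that $F(y_i)=\Omega_i(\pi_i-e_i)$.

**Step 1.** We prove by induction on $i\ge1$ that

$$|y_i-y_{i-1}|\le18a_{i-1},\qquad |e_i|\le\delta a_i, \tag{3.6}$$
$$l-4a_i\le y_i\le u+4a_i,\qquad |\pi_i|\le2a_i, \tag{3.7}$$
$$y_i^-\le z^*+4a_i,\qquad y_i^+\ge z^*-4a_i. \tag{3.8}$$

The first part of (3.7) and both parts of (3.8) also hold for $i=0$. In each case we prove one side; the other is symmetric.

For $i=1$, we have $|y_0-z^*|\le2\eta$, $|u_1-z^*|\le2\eta$ and $|t_1-z^*|\le8\eta$. Where $y_1-u_1>10\eta$, it follows that $e_1\ge0$ and $\pi_1\le-a_1$. At these indices $F(y_1)\le-h_1\le F(u_1)$. Lemma 1(i) gives $y_1\le u_1+10\eta$, and hence $y_1-y_0\le14\eta$.

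For $i\ge2$, consider an index where $y_i-y_{i-1}>18a_{i-1}$. There $y_i>l$, so $\pi_i\le0$. If $\pi_{i-1}<0$ at this index, then $y_{i-1}>u$, so $\pi_i\le-2a_i$ and
$$\Omega_i\pi_i\le-2h_i\le-2h_{i-1}\le\Omega_{i-1}\pi_{i-1}.$$
Thus $\Omega_i\pi_i\le\Omega_{i-1}\pi_{i-1}$ in either case. Also $e_i\ge12sa_{i-1}=\delta a_i/2$ at this index, so
$$\Omega_ie_i\ge\delta h_i/2\ge\delta h_{i-1}\ge\Omega_{i-1}e_{i-1}.$$
Therefore $A(y_i-y_{i-1})\le0$ there, and Lemma 1(i) proves the first part of (3.6). For all $i\ge1$, the second part follows from $|e_i|\le24sa_{i-1}=\delta a_i$.

Where $l_i-y_i>3a_i$, we have $\pi_i>2a_i$, and so $F(y_i)\ge h_i\ge F(l_i)$. Lemma 1(i) gives $y_i\ge l_i-3a_i$, which proves (3.7).

For (3.8), the induction hypothesis gives $t_i^-\le z^*$. Where $y_i^--z^*>4a_i$, we have $\pi_i\le0$ and $e_i\ge0$. By (3.7) we also have $z^*<u$ there, so $w^*\ge0$. Hence $A(y_i^--z^*)\le0$ at these indices, and Lemma 1(i) applies.

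In particular $G_i\le3$, so $\theta_i$ and $p_i$ have entries in $[0,1]$.

**Step 2.** Where $y_1-z^*>4a_1$, we again have $\pi_1\le0$ and $w^*\ge0$. Since $\delta\beta_1=1/16$, condition (S4) gives, at these indices,
$$A(y_1-z^*)\le\delta h_1-|w^*|\le\delta A\phi_1 .$$
Moreover, $|\delta\phi_1|\le4a_1$. Apply Lemma 1(i) to $y_1-z^*-\delta\phi_1$ with $a=8a_1$. Together with the symmetric argument, this gives $|y_1-z^*|\le12a_1$.

By (3.6), the limits $l'$ and $u'$ exist, and for $i\ge1$,

$$|y_i-\lim_k y_k|\le19a_i,\qquad |y_i-z^*|\le31a_1<\eta'. \tag{3.9}$$

Relations (3.7) and (3.8) give $l\le l'\le z^*\le u'\le u$, so the new vectors satisfy (S1). They satisfy (S2) because $a'_j=32a_{j+1}$ and $p_i\ge\theta_i$. They satisfy (S3) because $\alpha_i\le p_i\le1$ and $p_{i+1}\ge\sigma_ip_i$.

**Step 3.** The projection box contains $z^*$, so $\operatorname{sgn}(y_i-z^*)\pi_i=-|\pi_i|$. Lemma 1(ii) gives $A|y_i-z^*|\le-\Omega_i|\pi_i|+\delta h_i+|w^*|$. Hence
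$$|F(y_i)|\le|w^*|+2\delta h_i-A|y_i-z^*|.$$
Let $i=j+1$ and $\xi_j=|y_i^+-z^*|+|y_i^--z^*|$, so that $\xi_j\le2\eta'$ by (3.9). From $p_i\le\theta_i+\alpha_i+\sigma_{i-1}p_{i-1}$ we obtain, with $h'_{-1}=0$,
$$\begin{aligned}h'_j&\le2|w^*|-A\xi_j+5\delta h_{j+1}+\delta h_{j+2}+2h'_{j-1}\\&\le2|w^*|-A\xi_j+4\delta h_{j+2}+2h'_{j-1}.\end{aligned}$$
Define $\phi'_{-1}=0$ and $\phi'_j=-\xi_j+4\delta\phi_{j+2}+2\phi'_{j-1}$. Since $4\delta\beta_{j+2}=\beta_j/8$, induction on $j$ gives
$$h'_j\le\Big(2+\frac{\beta_j}8+\frac{\beta_j}2\Big)|w^*|+A\phi'_j,\qquad |\phi'_j|\le\Big(2+\frac{\beta_j}4+\frac{\beta_j}2\Big)\eta'.$$
As $\beta_j\ge8$, this proves (S4). □

We call a vector *available at scale $a$* if it has an estimator with variance at most $a^2$ at every index. Each of the following operations has a cost at most a constant times the total cost of its inputs.

- Averaging reduces the scale by any fixed factor, and fixed linear combinations of available vectors are available.
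- The product of two vectors that are bounded by $C$ and available at scale $1$ is available at scale $1$.
- If $f$ is available at scale $a$ and $\zeta>0$ is fixed, then some vector within $\zeta a$ of $f_+$ is available at scale $a$. This is Lemma 2 for a smooth approximation of the positive part.
- If $f$ is available at scale $a$, $|f|\le Ca$, and $Q$ has a sampler, then $Qf$ is available at scale $a$.

We say that a stage *has costs $c_j$* if, for every $j$, each of the following procedures exists with cost at most $c_j$ at every index: estimators of $l_j,u_j$ at scale $a_j$; estimators of $F(l_j)/h_j$ and $F(u_j)/h_j$ at scale $1$; coins for $\alpha_j,\sigma_j$; and a sampler for $Q_j$.

**Lemma 4.** *There are absolute constants $\Lambda,C_2\ge1$ such that, if a stage has costs $K\Lambda^j$, Algorithm 3.2 can be carried out so that the new stage has costs $C_2K\Lambda^j$.*

*Proof.* Suppose that $\bar y=y_{i-1}^\pm$ has been constructed. Step 1 of the preceding proof applies up to index $i-1$. Put
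$$\Phi(d)=\Pi_i(\bar y+d)-\bar y-s(d\mp5a_{i-1})-\Omega_i^{-1}F(\bar y).$$
This map acts componentwise with slopes in $[-s,1-s]$, so $Q_i\Phi$ is a contraction with factor $1-s$. Also $\|\Phi(0)\|\le Ca_i$, by (3.7) and $|F(\bar y)|\le3h_{i-1}$. The vector
$$\Omega_i^{-1}F(\bar y)=a_i\,\frac{\sigma_{i-1}}2\,\frac{F(\bar y)}{h_{i-1}}$$
is available at scale $a_i$.

Starting from $d^0=0$, set $d^{k+1}=Q_ig^k$. Here $g^k$ is available at scale $a_i$ and satisfies $\|g^k-\Phi(d^k)\|\le\zeta a_i$, for a fixed $\zeta\le1$. All $d^k$ and $g^k$ are bounded by $Ca_i$, so the operations listed above apply. The distance from $d^k$ to the fixed point of $Q_i\Phi$ is at most $(C(1-s)^k+\zeta)a_i/s$. We can therefore fix absolute constants $N$ and $\zeta$ such that $r=g^N-\Phi(d^{N+1})$ satisfies $\|r\|\le sa_i$.

Set $y_i^\pm=\bar y+d^{N+1}$. Then
$$F(y_i^\pm)=F(\bar y)+\Omega_i(g^N-d^{N+1}).$$
This is (3.5) with the admissible vector $t_i^\pm=\bar y\pm5a_{i-1}+r/s$. It also shows that $F(y_i^\pm)/h_i$ is available at scale $1$.

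Let $X^\pm$ estimate $F(y_i^\pm)/h_i$ with standard deviation at most $\delta/4$. Define $\theta_i$ as the mean of
$$\min\Big\{1,\ \tfrac14\big(\max_\pm|X^\pm|+\delta/2\big)\Big\}.$$
Then $|4\theta_i-G_i-\delta/2|\le\delta/2$, as required. The displayed variable lies in $[0,1]$, so it yields a coin for $\theta_i$.

A coin for $p_i$ is the maximum of three independent coins, for $\theta_i$, $\alpha_i$ and $\sigma_{i-1}p_{i-1}$. Repeat this triple until its maximum is $1$, which takes at most $2^{10}$ trials on average. The second and third members of the final triple are then coins for $\alpha_i/p_i$ and $\sigma_{i-1}p_{i-1}/p_i$. For $i=j+1$ we have
$$\alpha'_j=p_{i+1}\frac{\alpha_i}{p_i},\qquad \sigma'_j=\frac{\sigma_ip_i}{p_{i+1}},\qquad \Omega'_j=\operatorname{diag}(p_i/8)\,\Omega_i .$$
This gives the new coins, and Lemma 1(iii) gives the new sampler.

Let $b_i$ bound the costs of the procedures for $y_i^\pm$, $F(y_i^\pm)/h_i$ and $p_i$. For one absolute constant $C\ge1$, the construction gives
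$$b_0\le c_0,\qquad b_i\le C(b_{i-1}+c_{i-1}+c_i),\qquad c'_j\le C(b_{j+1}+b_{j+2}+c_{j+1}+c_{j+2}).$$
Take $\Lambda=2C$. If $c_j=K\Lambda^j$, induction gives $b_i\le4CK\Lambda^i$, and the assertion follows. □

**Theorem 3.2.** *There is an absolute constant $C$ such that, for $0<\varrho<1$ and $0<\varepsilon\le1$,*
$$\mathrm{Comp}(\varrho,\varepsilon)\le C\big((1-\varrho)\varepsilon\big)^{-C}.$$

*Proof.* In the initial stage, $l_j,u_j,\alpha_j,\sigma_j$ are known, and one query estimates $F(l_j)/h_j$ or $F(u_j)/h_j$ at scale $1$. Each $\Omega_j$ is a scalar matrix $\nu I$. Thus $Q_j$ is sampled by following $P$ and stopping before each move with probability $\nu/(1+\nu)$, at cost at most $T$. The initial stage therefore has costs $T\Lambda^j$.

After $k=\lceil\log_2(9T^2/\varepsilon)\rceil$ refinements, the size is $\eta\le\varepsilon/9$. By (S1) and (S2), the estimator of $l_0$ approximates $z^*$ with root mean square error at most $3\eta\le\varepsilon/3$. Its cost is at most $TC_2^k$. □

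For $\varrho\ge\varrho_0$ we have $C\le C\varrho^2/\varrho_0^2$. Theorems 3.1 and 3.2 together therefore give the upper bound in (1.3).

## 4. Lower bounds and option pricing

### 4.1. The hard instances

We use rooted trees whose leaves all have the same depth and carry unknown labels in $\{0,1\}$. The *value* of a leaf is its label. The value of a node at height $k\ge1$ is

$$V=\max\{g_k,\ \text{the average of the values of its children}\}, \tag{4.1}$$

where $g_k\in[0,1]$. The tree and the numbers $g_k$ are known, and only queries to leaves are counted. All algorithms in this subsection may be adaptive and randomized, and make a bounded number $\tau$ of queries.

Let $P^+$ and $P^-$ be distributions on the labelings, and put $P=(P^++P^-)/2$. If $\mathcal E$ is the set of labelings consistent with the answers received so far, the current *bias* is
$$b=\frac{P^+(\mathcal E)-P^-(\mathcal E)}{P^+(\mathcal E)+P^-(\mathcal E)} .$$
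Under $P$, the bias is a martingale in $[-1,1]$ that starts at $0$. We call $(P^+,P^-)$ a *$(\Delta,h)$-pair* if the root value satisfies $\mathbb E^+V-\mathbb E^-V\ge2\Delta$, and if the final bias of every algorithm satisfies
$$\mathbb E_P\,b^2\le h\,\mathbb E_P\,\tau .$$
A single leaf, labeled $1$ under $P^+$ and $0$ under $P^-$, gives a $(1/2,1)$-pair.

Given a $(\Delta,h)$-pair, attach $N$ copies of its tree to a new root. For $v\in[-1,1]$, let $\mathbb P_v$ label the copies independently with distribution
$$\tfrac12(1+v)P^++\tfrac12(1-v)P^- .$$
Run any algorithm on the large tree. Let $b_i$ be the bias of copy $i$, and put $W=\sum_ib_i$ and $S=\sum_ib_i^2$. The likelihood ratio of the transcript under $\mathbb P_v$ with respect to $\mathbb P_0$ is
$$\ell_v=\prod_i(1+vb_i).$$
Quantities without a time argument are taken at termination.

**Lemma 5.** *Under $\mathbb P_0$, the processes $W$ and $\ell_v$ are martingales, and $\mathbb E_0W^2=\mathbb E_0S\le h\,\mathbb E_0\tau$. At all times,*

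$$1-v^2S\le\sqrt{\ell_v\ell_{-v}}\le\tfrac12(\ell_v+\ell_{-v})\le\cosh(vW). \tag{4.2}$$

*Proof.* Under $\mathbb P_0$ the copies are independent, and they remain so given the transcript. A query changes only one $b_i$, by an increment with conditional mean zero. Hence every product of distinct biases is a martingale. This proves the assertions about $W$ and $\ell_v$, and the identity $\mathbb E_0W^2=\mathbb E_0S$.

Regard all copies other than $i$ as internal randomness of the algorithm. The definition of a pair gives $\mathbb E_0b_i^2\le h\,\mathbb E_0\tau_i$, where $\tau_i$ counts the queries to copy $i$. Summing over $i$ proves the bound on $\mathbb E_0S$.

Finally,
$$\sqrt{\ell_v\ell_{-v}}=\prod_i(1-v^2b_i^2)^{1/2}\ge\prod_i(1-v^2b_i^2)\ge1-v^2S,$$
and $\ell_v\le e^{vW}$. These inequalities give (4.2). □

The next lemma is the main step. It multiplies $\Delta^2/h$ by a factor proportional to $J$.

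**Lemma 6.** *For every integer $J\ge1$, a $(\Delta,h)$-pair of height $k$ yields a $(\Delta',h')$-pair of height $k+1$ with*
$$\Delta'=\frac{2^{-J}}5\,\Delta,\qquad h'=\frac{215\cdot4^{-J}}{J}\,h .$$

*Proof.* Put $a_j=2^{-j}$ for $1\le j\le J$. To sample the new distribution $P'^{\pm}$, first draw $v$ with
$$\Pr(v=a_j)=\Pr(v=-a_j)=\frac{1\pm2^{-J}/a_j}{4J},$$
and give the remaining probability to $v=0$. The remainder is nonnegative because $2^{-J}/a_j\le1$. Then label the tree according to $\mathbb P_v$. At the new root, use $g_{k+1}=\mathbb E_PV$.

**The gap.** Let $2\Delta_0\ge2\Delta$ be the actual gap of the old pair. As $N\to\infty$, the mean of the new root value under $\mathbb P_v$ tends to $g_{k+1}+\Delta_0v_+$. The new gap therefore tends to
$$\Delta_0\sum_{j=1}^Ja_j\,\frac{2\cdot2^{-J}/a_j}{4J}=\frac{2^{-J}\Delta_0}2 .$$
Fix $N$ so large that the new gap is at least $2\Delta'$. The remaining estimates do not depend on $N$.

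**The bias.** Put
$$L_j=\frac{\ell_{a_j}+\ell_{-a_j}}2,\qquad M=\frac12+\frac1{2J}\sum_jL_j,\qquad X=\sum_j\frac{L_j-1}{a_j}.$$
The transcript has density $M\pm2^{-J}X/(2J)$ under $P'^\pm$, with respect to $\mathbb P_0$. Hence the new bias $b'$ satisfies

$$\mathbb E_{P'}\,b'^2=\frac{4^{-J}}{4J^2}\,\mathbb E_0\frac{X^2}M . \tag{4.3}$$

Let $R=\max\{\max_t|W(t)|,\sqrt S\}$. By Doob's inequality and Lemma 5,

$$\mathbb E_0R^2\le5h\,\mathbb E_0\tau . \tag{4.4}$$

If $a_jR\le1$, then (4.2) gives $|L_j-1|\le a_j^2R^2$. The geometric sums $\sum_{a_jR\le1}a_jR^2$ and $\sum_{a_jR>1}a_j^{-1}$ are both at most $2R$. Therefore
$$|X|\le4R+\sum_{a_jR>1}\frac{L_j}{a_j}.$$
Apply the Cauchy–Schwarz inequality to the last sum, and use $M\ge1/2$ and $\sum_jL_j\le2JM$. This gives

$$\frac{X^2}M\le64R^2+4J\sum_{a_jR>1}\frac{L_j}{a_j^2}. \tag{4.5}$$

We claim that

$$\mathbb E_0\big[L_j\mathbf 1_{\{a_jR>1\}}\big]\le4\,\mathbb P_0(a_jR>1). \tag{4.6}$$

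Consider first the event that $a_j|W|$ exceeds $1$ at some time. The increments of $W$ are at most $2$ in absolute value. So at the first such time $a_j|W|\le2$, and $L_j\le\cosh2<4$. By optional stopping, the contribution of this event to (4.6) is at most four times its probability. On the rest of $\{a_jR>1\}$, we have $L_j\le\cosh1<4$ at termination. This proves (4.6).

Since $\sum_{a_jR>1}a_j^{-2}\le4R^2/3$, relations (4.4)–(4.6) give
$$\mathbb E_0\frac{X^2}M\le\Big(64+\frac{64J}3\Big)\mathbb E_0R^2\le430\,Jh\,\mathbb E_0\tau .$$
Finally, $\mathbb E_0\tau\le2\mathbb E_{P'}\tau$ because $M\ge1/2$. Substitution in (4.3) gives $\mathbb E_{P'}b'^2\le h'\,\mathbb E_{P'}\tau$. □

**Lemma 7.** *Let $J\ge1$ and $k\ge0$ be integers, and let $0<\varepsilon\le\frac14(5\cdot2^J)^{-k}$. There is a tree (4.1) of height $k+1$ with the following property. An algorithm that finds the root value within $\varepsilon$, with probability at least $2/3$ for every labeling, needs at least*
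$$\frac1{512\,\varepsilon^2}\Big(\frac J{6000}\Big)^k$$
*queries in the worst case.*

*Proof.* Apply Lemma 6 to the single leaf $k$ times. This gives a $(\Delta,h)$-pair with
$$\Delta=\tfrac12(5\cdot2^J)^{-k},\qquad \frac{\Delta^2}h=\frac14\Big(\frac J{5375}\Big)^k .$$
Attach $N$ copies to a root with $g_{k+1}=0$, and put $v=2\varepsilon/\Delta\le1$. Let $\bar V$ be the mean value of a copy under $P$.

For large $N$, the root value exceeds $\bar V+\varepsilon$ with probability at least $23/24$ under $\mathbb P_v$. It is below $\bar V-\varepsilon$ with probability at least $23/24$ under $\mathbb P_{-v}$. The output of a correct algorithm therefore exceeds $\bar V$ with probability at least $5/8$ in the first case and at most $3/8$ in the second. So the two transcript distributions have total variation distance at least $1/4$.

The square of this distance is at most $2(1-\mathbb E_0\sqrt{\ell_v\ell_{-v}})$, by the Cauchy–Schwarz inequality. Lemma 5 now gives $1/16\le2v^2h\,\mathbb E_0\tau$. Hence $\mathbb E_0\tau\ge\Delta^2/(128h\varepsilon^2)$. □

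**Theorem 4.1.** *For $0<\varrho<1$ and $0<\varepsilon\le\varrho/4$,*
$$\mathrm{Comp}(\varrho,\varepsilon)\ge2^{-11}(\varrho/\varepsilon)^{2+\varrho^2/25000}.$$
*The bound holds even if $A$ is a triangular $M$-matrix known to the algorithm.*

*Proof.* Take a tree from Lemma 7 and put $g_0=0$. For a node $x$ of height $i\ge1$ with $N$ children, set $b_{xy}=\varrho/N$ for every child $y$, and $q_x=\varrho^i(g_i-g_{i-1})$. For a leaf, let the row of $B$ be zero and let $-q_x$ be the label. Then (1.2) holds, and $I-B$ is a triangular $M$-matrix when the nodes are ordered by height.

By induction on the height, $z_x^*=\varrho^i(V_x-g_i)$. In particular, $z^*=\varrho^{k+1}V$ at the root. Queries to inner nodes reveal nothing about the labels.

Choose
$$J=\Big\lceil\frac{12000}{\varrho^2}\Big\rceil,\qquad k=\Big\lfloor\frac1{2J}\log_2\frac\varrho{4\varepsilon}\Big\rfloor .$$
Since $5\cdot2^J/\varrho\le4^J$, Lemma 7 applies with accuracy $\varepsilon\varrho^{-k-1}$. It gives
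$$\mathrm{Comp}(\varrho,\varepsilon)\ge\frac{\varrho^2}{512\varepsilon^2}\Big(\frac{\varrho^2J}{6000}\Big)^k\ge\frac{\varrho^2}{512\varepsilon^2}\,2^k .$$
The theorem follows from $2^k\ge\frac14(\varrho/\varepsilon)^{1/(2J)}$ and $2J\le25000/\varrho^2$. □

This completes the proof of (1.3).

### 4.2. Options with finitely many exercise dates

Consider a Markov chain on disjoint finite sets $S_0,\dots,S_m$ of arbitrary size, with transition matrix $P$ from each set to the next. Let $g$ be a discounted payoff with values in $[0,1]$. The price is defined by
$$V=g\ \text{ on }S_m,\qquad V=\max\{g,PV\}\ \text{ on }S_t\quad(t<m).$$
A simulator call at a state returns its payoff and, if $t<m$, a random successor. Let $\mathrm{Comp}_m(\varepsilon)$ be the least number of calls that gives the price at a prescribed state of $S_0$ within $\varepsilon$, with probability at least $2/3$, for every such problem.

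**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds for $m\ge1$, $0<\varepsilon\le1/4$ and $L=\log_2(1/\varepsilon)$.*

*(i) If $m\le L/8$, then (1.4) holds. In particular, for every fixed $m$,*
$$\mathrm{Comp}_m(\varepsilon)=\Theta\big(\varepsilon^{-2}\log^{m-1}(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

*(ii) If $m\ge L/8$, then $c\,\varepsilon^{-2-c}\le\mathrm{Comp}_m(\varepsilon)\le C(m/\varepsilon)^C$.*

*Proof.* A tree (4.1) is such a pricing problem, with uniform transitions to the children.

For the lower bound in (i), take $k=m-1$ and $J=\lfloor L/m\rfloor-3\ge L/(2m)$. Then $k(J+\log_25)+2\le L$, so Lemma 7 gives
$$\mathrm{Comp}_m(\varepsilon)\ge2^{-9}\varepsilon^{-2}\Big(\frac L{12000\,m}\Big)^{m-1}.$$
For (ii), take $J=12000$ and $k=\lfloor(L-2)/12003\rfloor$. Then $k+1\le m$, and the tree can be extended to height $m$ by initial deterministic moves with zero payoff. Lemma 7 gives the lower bound $2^{k-9}\varepsilon^{-2}\ge2^{-11}\varepsilon^{-2-1/12003}$.

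For the upper bounds, let $\theta,\kappa\in(0,1]$ satisfy $\varrho:=\theta(1+\kappa)<1$. Introduce two indices $x,x'$ for each state $x\in S_t$, and set
$$b_{xy}=\theta P_{xy},\quad b_{xy'}=\kappa\theta P_{xy},\quad q_x=\kappa\theta^{m-t}g_x,\quad q_{x'}=-\theta^{m-t}g_x .$$
The rows of $B$ belonging to primed indices or to $S_m$ are zero. Then (1.2) holds, and a query costs one simulator call. Backward induction gives
$$z^*_{x'}=\theta^{m-t}g_x,\qquad z_x^*=\kappa\theta^{m-t}(V_x-g_x).$$
Hence $\mathrm{Comp}_m(\varepsilon)\le1+\mathrm{Comp}(\varrho,\tilde\varepsilon)$, where $\tilde\varepsilon=\kappa\theta^m\varepsilon$.

For (i), choose $\kappa=1$ and $\varrho=2\theta=\varrho_0\sqrt{m/L}$. Then $\tilde\varepsilon\le\varrho/4$, and
$$\Big(\frac\varrho{\tilde\varepsilon}\Big)^2=\frac4{\varepsilon^2}\Big(\frac{4L}{\varrho_0^2m}\Big)^{m-1},\qquad \varrho^2\log_2\frac\varrho{\tilde\varepsilon}\le\varrho^2\Big(L+m\log_2\frac2\varrho\Big)\le Cm .$$
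Theorem 3.1 now gives the upper bound in (1.4).

For (ii), choose $\kappa=1/(2m)$ and $\theta=(1+\kappa)^{-2}$. Then $1/(1-\varrho)=2m+1$ and $\tilde\varepsilon\ge\varepsilon/(2em)$, and Theorem 3.2 applies. □

**Remark 4.1.** *Part (i) shows that the cost $O(\varepsilon^{-2})$ obtained in [11, 12] cannot hold without some additional assumption, already for three exercise dates. Part (ii), with $m=\lceil L/8\rceil$, shows that for all sufficiently small $\delta>0$ no algorithm has worst-case cost $\mathrm{poly}(m)\,\varepsilon^{-2-\delta}$.*

## 5. Conclusions

For problems of the form (1.2) and of unrestricted order, one entry of the solution costs $(\varrho/\varepsilon)^{2+\Theta(\varrho^2)}$ queries, up to a factor polynomial in $1/(1-\varrho)$. Complementarity is therefore polynomially more expensive than a linear system for every $\varrho>0$, although the exponent remains bounded. For options with bounded payoffs and a fixed number of exercise dates, the same arguments give the exact order of the simulation cost.

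The results concern worst-case query counts, and no numerical experiments are reported. The two constants multiplying $\varrho^2$ in (1.3) are far apart, and the exponent in Theorem 3.2 is too large for practical use. Determining the exact exponent, especially as $\varrho\to1$, remains open.
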